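\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\uh}{\hat{u}}
\newcommand{\ut}{\tilde{u}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Piecewise Convex Function Estimation:\\
Variation Diminishing Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic function is observed in Gaussian noise. We require that, with high
probability and whatever the function, the estimate of its $\ell$th derivative
cross no curve of a given family more often than the true derivative does.
For the family of straight lines, this is Schoenberg's variation diminishing
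property. We determine the smallest asymptotic mean integrated square error
(MISE) that this property allows, with its exact constant, at every smooth
function. The lower bound holds at each fixed function, so there is no
superefficiency, and one estimator attains it at all of them. The estimator is
a taut string through simultaneous confidence intervals which, at smooth
functions, have half the Bonferroni width. A sparse mixture argument shows that
the factor one half is optimal. For the family of parabolas, the requirement
cannot be met at all. For the family of constants, it is asymptotically free
when the extrema are nondegenerate: a two-stage estimator suppresses false
crossings of every level at once and retains the MISE of any given
nonparametric estimator.
\end{abstract}

\section{Introduction}

A fitted curve should not show features that the true curve lacks. Riedel
\cite{Riedel} calls this geometric fidelity and measures it by the sign changes
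of the $\ell$th derivative. Kernel estimates tuned for the mean integrated
square error (MISE) can have too many of them \cite{MMF,Riedel}. His two-stage
estimator removes the false ones near the true ones and keeps the optimal rate
of convergence. In Section 5 of \cite{Riedel}, he observes that false zeros of
$f^{(\ell)}-c$ survive when $c\ne0$, and suggests applying the method to
$f^{(\ell)}-q$, where $q$ has a few free parameters.

We ask what it costs to suppress false zeros of $f^{(\ell)}-q$ for
{\em all} $q$ in such a family at once, with a guarantee valid for every $f$.
The central case is the family of straight lines. An approximation that crosses
no line more often than its target is called variation diminishing. Since
Schoenberg \cite{Schoenberg}, this has been the standard notion of shape
preservation in approximation theory. Without noise, it holds for Bernstein
polynomials and for Gaussian smoothing. The effect of Gaussian smoothing on sign
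changes underlies the bump hunting methods of \cite{Silverman,CM}, but there the
estimate is compared with the data or with a smoothed version of $f$.

Comparisons with the unknown function itself go back to Donoho's one-sided
inference \cite{Donoho88}. Soft thresholding is, with high probability, at least
as smooth as $f$ \cite{Donoho95}. Mammen \cite{Mammen} studies least squares
with a bounded number of shape changes. Davies, Kovac and Meise \cite{DK,DKM}
minimize the number of extrema or of inflection points over a confidence region,
and obtain rates of convergence. Taut strings minimize the number of modes
\cite{DK,BMSW}. The closest sharp results are the multiscale tests of
\cite{DS} and D\"umbgen's confidence bands for convex functions \cite{Duembgen},
whose optimality is measured in a sup norm. We know of no earlier estimator with
a guarantee for all lines, and of no exact expression for the MISE that such a
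guarantee costs.

In this article, we show that the answer depends on the number of parameters in
$q$. Constants cost nothing asymptotically, and parabolas are impossible. Lines
have an exact price at each function. For $\ell=0$ and $N$ measurements with
noise variance $\sigma^2$, the smallest attainable MISE is
\begin{equation}\label{intro}
\Big(\frac{225}{512}\Big)^{2/5}
\Big(\frac{\sigma^2\log N}{10\,N}\Big)^{4/5}\int_0^1|f''|^{2/5}\,dx\ [1+o(1)].
\end{equation}
No variation diminishing estimator does better at even one smooth function,
however nonlinear the estimator and however smooth the function. The usual
multiscale calibration does not give (\ref{intro}). The optimal estimator uses a
pilot estimate to halve the width of its confidence intervals, and the intervals
remain valid even if the pilot is badly biased.

In Section \ref{Main}, we state the lower bound and its attainment.
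In Section \ref{Bounds}, we construct the half-width intervals.
In Section \ref{String}, we pass a taut string through them and evaluate its
error. Section \ref{Levels} treats level crossings, and Section \ref{Ext} lists
questions that remain open. The lower bound is proved in the appendices.

\section{Expected error under crossing constraints}\label{Main}

We identify functions on $\T=\R/\mathbb{Z}$ with periodic functions on $\R$.
The $L_2$ norm, $\|\cdot\|$, is taken over a period for periodic functions and
over $\R$ for kernels. The order $\ell\ge0$ is fixed, and $u=f^{(\ell)}$.

\medskip\noindent
{\bf Assumption A} {\em We observe $y_i=f(i/N)+\epsilon_i$, $i=1,\dots,N$,
where $f\in C^\ell(\T)$, the $\epsilon_i$ are independent $N(0,\sigma^2)$
variables, and $\sigma$ is known.}
\medskip

Let $S(v)$ be the supremum of the $k$ for which there are points
$z_0<\dots<z_k$ with $v(z_{i-1})v(z_i)<0$ for $1\le i\le k$. When $v$ is
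periodic, we count over one period by requiring $z_k=z_0+1$.

\medskip\noindent
{\bf Definition} {\em Write $g\prec u$ if $S(g-q)\le S(u-q)$ for every affine
function $q$. An estimator $\uh$ with values in $C(\T)$ is variation diminishing
at level $\alpha$ if
$$\Pb_f(\uh\prec f^{(\ell)})\ge1-\alpha\quad\mbox{for every }f\in C^\ell(\T).$$}

Constant estimates always qualify, so the issue is accuracy. The definition
cannot be extended to polynomials of higher degree.

\begin{thm}[Parabolas]\label{Par}
Let Assumption A hold, and let $\uh$ be any estimator with values in $C(\T)$.
For all but countably many $u$, the probability that $S(\uh-q)\le S(u-q)$ for
every quadratic $q$ is zero.
\end{thm}

\pf Suppose $\uh(x)>u(x)$. A steep enough parabola $q$, with its vertex between
these two values, lies above $u$ everywhere. Then $S(u-q)=0$ and
$S(\uh-q)\ge2$. The case $\uh(x)<u(x)$ is symmetric, so the event in question
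forces $\uh=u$. The sets $\{y:\uh=u\}$ are disjoint, and hence only countably
many have positive Lebesgue measure. \eop

For lines, the answer involves the following quantities:
\begin{equation}\label{hdef}
h=h_N=\Big(\frac{\sigma^2\log N}{(4\ell+10)N}\Big)^{1/(2\ell+5)},\qquad
\gamma=\frac{2\ell+1}{2\ell+5}.
\end{equation}
A {\em kernel} is an even probability density in $C_c^\infty(\R)$. For $a\ge0$,
put
\begin{equation}\label{omega}
\omega(\kappa,a)=\frac a2\int x^2\kappa(x)\,dx+\|\kappa^{(\ell)}\|,\qquad
c_\ell=\inf_\kappa\omega(\kappa,1).
\end{equation}
Dilating $\kappa$ shows that $\inf_\kappa\omega(\kappa,a)=c_\ell a^\gamma$.
The next lemma is a duality of the type used in optimal recovery
\cite{Donoho94}. The kernels in part (b) are those of M\"uller \cite{Mueller}.

\begin{lemma}\label{Dual}
{\rm(a)} We have $c_\ell>0$. If $a>0$ and $\eta<c_\ell a^\gamma$, there is a
$\psi\in C_c^\infty(\R)$ with $\|\psi\|<1$ and
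$ax^2/2+\psi^{(\ell)}(x)\ge\eta$ for all $x$.

{\rm(b)} For $\ell\le2$, the infimum in (\ref{omega}) equals the value at a
normalized dilation of $(1-x^2)_+^{\ell+1}$. Thus $c_0=(225/512)^{1/5}$,
$c_1\approx0.794$ and $c_2\approx0.879$.
\end{lemma}

The proof is in Appendix \ref{AppA}. For $f\in C^{\ell+2}(\T)$, define
\begin{equation}\label{bdef}
b_f(x)=c_\ell\,\sgn(u''(x))\,|u''(x)|^\gamma .
\end{equation}

\begin{thm}[Lower bound at every function]\label{Low}
Let Assumption A hold, and let $\uh_N$ be variation diminishing at levels
$\alpha_N\to0$. Fix any $f\in C^{\ell+2}(\T)$.

{\rm(a)} The MISE satisfies
\begin{equation}\label{low}
\liminf_{N\to\infty}\ h^{-4}\,\E_f\|\uh_N-u\|^2\ \ge\ \|b_f\|^2
=c_\ell^2\int_0^1|f^{(\ell+2)}|^{2\gamma}dx .
\end{equation}
If $h^{-4}\E_f\|\uh_N-u\|^2\to\|b_f\|^2$, then
$\E_f\|h^{-2}(\uh_N-u)-b_f\|^2\to0$.

{\rm(b)} If $\uh_N=\hat f_N^{(\ell)}$ for a periodic estimate $\hat f_N$ and
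$f$ is not constant, then $\liminf h^{-4}\E_f\|\hat f_N-f\|^2>0$.
\end{thm}

The proof is in Appendix \ref{AppB}. It rests on the fact that an accurate
variation diminishing estimate must lie above $u$ where $u$ is convex, and below
$u$ where $u$ is concave. It must do the same for every perturbation of $u$ that
the data cannot detect.

\medskip\noindent
{\bf Assumption B} {\em The derivative $u''=f^{(\ell+2)}$ exists and is
H\"older continuous with some exponent $\varrho\in(0,1)$.}
\medskip

\begin{thm}[Attainment]\label{Up}
Let Assumption A hold, and let $\alpha_N\to0$ with
$\log(1/\alpha_N)=o(\log N)$. There is one sequence of estimators $\uh_N$,
variation diminishing at levels $\alpha_N$, such that
$$h^{-4}\,\E_f\|\uh_N-u\|^2\to\|b_f\|^2$$
for every $f$ that satisfies Assumption B.
\end{thm}

Assumption B enters only the evaluation of the error. The shape guarantee holds
for all $f\in C^\ell(\T)$, and the estimator does not depend on $\varrho$ or on
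any bound for $f$. By Theorem \ref{Low}(a), all efficient estimators agree to
first order: they displace the graph of $u$ by the deterministic amount
$h^2b_f$, toward its center of curvature.

For $\ell=0$, the two theorems give (\ref{intro}). The same functional of $f$
appears in the usual asymptotic MISE of the Epanechnikov smoother with ideal
local halfwidth. The ratio of (\ref{intro}) to that MISE is
$5(\log N/40)^{4/5}$.

\section{Simultaneous bounds for kernel smoothers}\label{Bounds}

Bonferroni intervals for $M$ normal means have halfwidth about
$\sqrt{2\log M}$. The following inequality allows half of that, provided that
no observation is unusually large. We have not seen it stated elsewhere.
We write $\Phi$ for the standard normal distribution function.

\begin{thm}[Half-width intervals]\label{Half}
Let $Z_j=\theta_j+\xi_j$, $1\le j\le M$, where each $\xi_j$ is $N(0,1)$.
Suppose that the indices split into $D$ classes, within each of which the
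$\xi_j$ are independent. For all $\theta\in\R^M$ and $T,\lambda>0$,
$$\Pb\Big(\max_j|Z_j|\le T\ \mbox{ and }\
\max_j\Big|\theta_j-\frac{Z_j}2\Big|>\frac{T+\lambda}2\Big)
\le2De^{-\lambda^2/8}.$$
\end{thm}

\pf Consider one class and one sign. Put $x_j=\theta_j-T$ and
$p_j=\Pb(Z_j>T)=\Phi(x_j)$. If $Z_j\le T$ and
$\theta_j-Z_j/2>(T+\lambda)/2$, then $\xi_j\le\min(-x_j,x_j-\lambda)$. We claim
that
$$\Phi(\min(-x,x-\lambda))\le2\Phi(-\lambda/2)\,\Phi(x)\quad\mbox{for all }x.$$
For $x\ge0$, the minimum is at most $-\lambda/2$ and $\Phi(x)\ge1/2$. For $x<0$,
log-concavity of $\Phi$ gives $\Phi(x-\lambda)/\Phi(x)\le2\Phi(-\lambda)$.
By independence, the probability for this class and sign is at most
$$2\Phi(-\lambda/2)\sum_jp_j\prod_{i\ne j}(1-p_i).$$
The sum is the probability that exactly one $Z_j$ in the class exceeds $T$, so
it is at most one. Finally, $2\Phi(-\lambda/2)\le e^{-\lambda^2/8}$. \eop

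We apply the theorem to kernel smoothers. Fix $\ve\in(0,1)$. In the
construction, $N$ exceeds a bound that depends only on $\ve,\ell,\sigma$.
Constants $C$ and terms $o(1)$ may depend on these three quantities, and also on
$f$ when Assumption B is in force.

By continuity and compactness, there is a finite set ${\cal K}$ of kernels with
\begin{equation}\label{dict}
\min_{\kappa\in{\cal K}}\omega(\kappa,a)\le c_\ell a^\gamma+\ve
\quad\mbox{for }0\le a\le1/\ve .
\end{equation}
In particular, some $\kappa_0\in{\cal K}$ has $\|\kappa_0^{(\ell)}\|\le\ve$.
Choose $\Lambda\ge1$ so that all the supports lie in $(-\Lambda,\Lambda)$.

Let $z_i=N^\ell\Delta^\ell y_i$, where $\Delta$ is the cyclic forward
difference, and let $s_i=(i+\ell/2)/N$. Then $\E z_i=U(s_i)$, where $U$ is the
convolution of $u$ with a symmetric probability measure on
$[-\ell/(2N),\ell/(2N)]$. Let ${\cal X}\subset\{s_i\}$ be a periodic grid with
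gaps between $\ve h/3$ and $\ve h$.

A {\em probe} is a pair $p=(x,\kappa)\in{\cal X}\times{\cal K}$. Its weights
$w_i$ are proportional to $\kappa((s_i-x)/h)$ and sum to one. Put
$\hat m_p=\sum w_iz_i$. Then
\begin{equation}\label{mean}
m_p\equiv\E\hat m_p=\int u\,d\nu_p ,
\end{equation}
where $\nu_p$ is a probability measure, symmetric about $x$ and supported in
$(x-\Lambda h,x+\Lambda h)$. Let $\sigma_p^2$ be the variance of $\hat m_p$, let
$\xi_p=(\hat m_p-m_p)/\sigma_p$, and let $t=\sqrt{2\log(1/h)}$. Summation by
parts gives $\sigma_p^2\sim\sigma^2\|\kappa^{(\ell)}\|^2/(Nh^{2\ell+1})$. By
(\ref{hdef}),
\begin{equation}\label{width}
t\sigma_p/2=h^2\|\kappa^{(\ell)}\|\,[1+o(1)].
\end{equation}
There are at most $C/h$ probes. Probes with centers at least $2\Lambda h$ apart
use disjoint data, so the probes split into a bounded number of classes as in
Theorem \ref{Half}.

The {\em pilot estimate}, $\ut$, is the least squares fit to the points
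$(s_i,z_i)$ by a trigonometric polynomial of degree
$J=\lfloor h^{-1}(\log N)^{-2}\rfloor$. Put $\tilde m_p=\sum w_i\ut(s_i)$. We
say that the pilot is {\em accepted} if
$|\hat m_p-\tilde m_p|\le(1+2\ve)t\sigma_p$ for all $p$. Define
\begin{equation}\label{ints}
[A_p,B_p]=\left\{\begin{array}{ll}
\frac12(\hat m_p+\tilde m_p)\pm\frac12(1+5\ve)\,t\sigma_p
&\mbox{if the pilot is accepted,}\\[3pt]
\hat m_p\pm(1+\ve)\,t\sigma_p&\mbox{otherwise.}
\end{array}\right.
\end{equation}
The intervals {\em cover} if $A_p\le m_p\le B_p$ for every $p$.

Let $\Omega_0$ be the event $\|\ut-\E\ut\|_\infty\le h^2(\log N)^{-1/4}$. Its
probability does not depend on $f$. The standard deviation of $\ut(x)$ is at
most $CJ^{\ell+1/2}N^{-1/2}\le Ch^2(\log N)^{-3/2}$. Also, the sup norm of a
trigonometric polynomial of degree $J$ is at most twice its maximum modulus on
$CJ$ equally spaced points. Hence $\Pb(\Omega_0^c)$ tends to zero faster than
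any power of $N$.

\begin{lemma}\label{Cover}
{\rm(a)} There is a $c=c(\ve,\ell)>0$ such that, for every $f\in C^\ell(\T)$,
the intervals cover with probability at least $1-N^{-c}$.

{\rm(b)} Under Assumption B, on $\Omega_0$ we have
$\max_p|\tilde m_p-m_p|=o(h^2)$ and $\|\ut''-u''\|_\infty=o(1)$. The pilot is
accepted with probability tending to one.
\end{lemma}

\pf (a) On $\Omega_0$, (\ref{width}) gives
$|\tilde m_p-\E\tilde m_p|\le\ve t\sigma_p$. Put
$$Z_p=(\hat m_p-\E\tilde m_p)/\sigma_p,\qquad
\theta_p=(m_p-\E\tilde m_p)/\sigma_p .$$
On $\Omega_0$, acceptance implies $\max|Z_p|\le T\equiv(1+3\ve)t$. Apply Theorem
\ref{Half} with $\lambda=\ve t$. Outside an event of probability
$Ch^{\ve^2/4}+\Pb(\Omega_0^c)$, acceptance therefore implies
$$|m_p-(\hat m_p+\E\tilde m_p)/2|\le(1+4\ve)t\sigma_p/2\quad\mbox{for all }p.$$
Replacing $\E\tilde m_p$ by $\tilde m_p$ adds at most $\ve t\sigma_p/2$. The
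second set of intervals in (\ref{ints}) fails with probability at most
\begin{equation}\label{Bonf}
\Pb\big(\max_p|\xi_p|>(1+\ve)t\big)\le Ch^{2\ve}.
\end{equation}

(b) The least squares fit reproduces trigonometric polynomials of degree $J$,
and its norm as an operator on bounded data is $O(\log J)$. The inequalities of
Jackson and Bernstein \cite{DL} then give
$$\|(\E\ut-U)^{(j)}\|_\infty\le CJ^{j-2-\varrho}\log J,\qquad j=0,2 .$$
This is $o(h^2)$ for $j=0$ and $o(1)$ for $j=2$. Also $U''\to u''$ uniformly.
On $\Omega_0$, Bernstein's inequality gives $\|\ut''-\E\ut''\|_\infty=o(1)$.
This proves the first assertion, and the second follows from it and
(\ref{Bonf}). \eop

\section{Data-based String Estimators with Geometric Fidelity}\label{String}

We now pass a taut string through confidence bounds, following the idea of
\cite{DK}. The overlapping kernels are not totally positive, so we arrange that
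kernels used for bends of opposite directions do not overlap.

Put $\delta=\ve/\Lambda^2$. Let ${\cal X}_0$ be the set of grid points within
$\ve h$ of $\{|\ut''|\le\delta\}$. It is not empty, because $\ut''$ has mean
zero. Choose a maximal subset of ${\cal X}_0$ with mutual distances at least
$2\Lambda h$, and call its points {\em gates}. A grid point at distance at least
$2\Lambda h$ from every gate is a {\em convex point} if $\ut''>0$ there, and a
{\em concave point} otherwise.

By maximality, convex and concave points do not belong to ${\cal X}_0$. Those
lying between two consecutive gates form a run of neighboring grid points on
which $|\ut''|>\delta$, so they all have the same type. We impose the
constraints
$$\begin{array}{ll}
A_{(x,\kappa_0)}\le g(x)\le B_{(x,\kappa_0)}&\mbox{at a gate,}\\[2pt]
g(x)\le\min_\kappa B_{(x,\kappa)}&\mbox{at a convex point,}\\[2pt]
g(x)\ge\max_\kappa A_{(x,\kappa)}&\mbox{at a concave point.}
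\end{array}$$
Let $g$ minimize $\int_0^1(g')^2$, subject to these constraints, among
continuous periodic functions that are linear between consecutive constrained
points. The minimizers differ by constants, and we take the lowest.

A {\em convex knot} is a point where the slope of $g$ strictly increases, and a
{\em concave knot} is a point where it strictly decreases. Raising $g$ slightly
at a convex knot would lower $\int(g')^2$. Hence an upper bound is active there:
$g(x)=B_p$ for a probe centered at $x$. Likewise $g(x)=A_p$ at a concave knot.
By construction, knots of opposite types are at least $2\Lambda h$ apart.

The next two lemmas are deterministic, and hold for any choice of the
intervals $[A_p,B_p]$.

\begin{lemma}[Fidelity]\label{Fid}
If the intervals cover, then $g\prec u$. Moreover, $g$ changes its direction of
monotonicity no more often in a period than $u$ does.
\end{lemma}

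\pf Let $q$ be affine and let $x$ be a convex knot. Since $\nu_p$ has mean $x$,
$$\int(u-q)\,d\nu_p=m_p-q(x)\le B_p-q(x)=(g-q)(x).$$
So there is an $x'$ with $|x'-x|<\Lambda h$ and $(u-q)(x')\le(g-q)(x)$. At a
concave knot, the reverse inequality holds. The map $x\mapsto x'$ preserves the
order of any sequence of knots of alternating types.

Let $q$ be nonconstant, and let $g-q$ alternate in sign at $z_0<\dots<z_k$.
Far to the left, $g-q$ and $u-q$ have a common sign, and the same holds far to
the right. After lengthening the sequence if necessary, we may assume that $z_0$
and $z_k$ carry these signs. For $0<i<k$, the component of $\{g\ne q\}$
containing $z_i$ is bounded. On it, $|g-q|$ attains its maximum at a knot, which
is concave if $g>q$ and convex if $g<q$. The corresponding points $x'$, together
with two remote points, show that $S(u-q)\ge k$. For constant $q$, apply the
same argument to every point of a cyclic sequence.

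For the last assertion, take $q=0$ and one knot at each turn of $g$. The values
of $u$ at the points $x'$ alternately rise and fall. \eop

At a constrained point $x$, let $e(x)$ be the largest distance from $u(x)$ to a
bound imposed at $x$. Let $\bar e$ be the linear interpolant of $e$, and let
$e_0$ be the maximum of $e$ over the gates.

\begin{lemma}[Accuracy]\label{Acc}
Suppose that $u\in C^2$, that $\|\ut''-u''\|_\infty\le\delta/4$, and that $u''$
varies by at most $\delta/4$ over distances up to $6\Lambda h$. Put
$C_1=5+\|u''\|_\infty$. Then
\begin{equation}\label{sup}
\|g-u\|_\infty\le\max e+C_1\ve h^2 .
\end{equation}
If the intervals cover, then $|g-u|\le\bar e+e_0+C_1\ve h^2$ everywhere.
\end{lemma}

\pf Within $5\Lambda h$ of a gate, $|u''|\le3\delta/2$. Within $6\Lambda h$ of a
convex point, $u''\ge\delta/2$. Consecutive constrained points are at most
$\ve h$ apart if neither is a gate, and at most $5\Lambda h$ apart otherwise.
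Thus linear interpolation of $u$ has error at most $C_1\ve h^2$, and it is
enough to bound $g-u$ at the constrained points.

At a gate, $|g-u|\le e$. Consider an arc between consecutive gates that contains
convex points. At these points, $g-u\le e$. The function $u$ is convex on the
arc, so $g-u$ is concave between consecutive knots. Its minimum on the arc is
therefore attained at a gate or at a convex knot. At a convex knot, $g$ equals
its bound, and so $g-u\ge-\max e$ on the arc. If the intervals cover, Jensen's
inequality gives $g(x)=B_p\ge m_p\ge u(x)$ at a convex knot, and so
$g-u\ge-e_0$ on the arc. Arcs with concave points are symmetric. \eop

\noindent{\em Proof of Theorem \ref{Up}.}
By Lemmas \ref{Cover}(a) and \ref{Fid}, $g$ is variation diminishing at level
$N^{-c}$. Now let Assumption B hold with $\|u''\|_\infty\le1/\ve$. For large
$N$, Lemma \ref{Acc} applies on $\Omega_0$. Let $\Omega_1$ be the event that
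$\Omega_0$ holds, the pilot is accepted and the intervals cover. Then
$\Pb(\Omega_1)\to1$.

We first work on $\Omega_1$. At a gate, $|m_p-u(x)|\le\frac34\ve h^2$, and by
(\ref{width}) the interval has length at most $13\ve h^2$. So
$e_0\le14\ve h^2$. At a convex point, choose $\kappa$ by (\ref{dict}) with
$a=u''(x)$. Taylor's formula gives
$$m_p-u(x)=\tfrac12h^2a\int s^2\kappa(s)\,ds+o(h^2).$$
With (\ref{width}), (\ref{ints}) and Lemma \ref{Cover}(b), this yields
\begin{equation}\label{ept}
e(x)\le B_p-u(x)\le h^2\big[(1+5\ve)(|b_f(x)|+\ve)+o(1)\big]
+\tfrac12\sigma_p|\xi_p| .
\end{equation}
The same final bound holds at concave points. The last term of (\ref{ept})
contributes at most $Ch\sum_p\sigma_p^2\xi_p^2$ to $\int\bar e^{\,2}$. This has
expectation $O(h^4/\log N)$. Lemma \ref{Acc} now gives
\begin{equation}\label{good}
\big(\E\,[\|g-u\|^2\,1_{\Omega_1}]\big)^{1/2}
\le h^2\big[\|b_f\|+C'\ve+o(1)\big],
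\end{equation}
where $C'$ depends only on $\ell$ and $\|u''\|_\infty$.

Let $\Omega_2=\Omega_0\cap\{\max|\xi_p|\le C_2t\}$. On $\Omega_2$, every $A_p$
and $B_p$ is within $Ch^2$ of $u(x)$, so $\|g-u\|_\infty\le Ch^2$ by
(\ref{sup}). Thus $\Omega_2\setminus\Omega_1$ contributes $o(h^4)$ to the MISE.

We always have $\|g\|_\infty\le\max_p(|A_p|+|B_p|)$, because the extreme values
of a nonconstant $g$ are attained at knots, and a constant $g$ passes through a
gate. The fourth moment of this bound is at most a fixed power of $N$. For large
$C_2$, $\Pb(\Omega_2^c)$ is smaller than any prescribed negative power of $N$.
By the Cauchy--Schwarz inequality, $\Omega_2^c$ contributes $o(h^4)$. So
(\ref{good}) holds without the indicator.

Let ${\cal H}_k$ be the set of $u$ for which $\|u\|_\infty$, $\|u''\|_\infty$
and the H\"older seminorm of $u''$ of order $1/k$ are at most $k$. With
$\ve=1/k$, the estimates above are uniform over ${\cal H}_k$. Choose an
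increasing sequence $N_k$, $k\ge2$, such that for $N\ge N_k$ the level is at
most $\alpha_N$ and the $o(1)$ term is at most $1/k$ on ${\cal H}_k$. Let
$\uh_N$ be the string with $\ve=1/k$ when $N_k\le N<N_{k+1}$, and let $\uh_N=0$
when $N<N_2$. Every $u$ satisfying Assumption B lies in ${\cal H}_k$ for all
large $k$. Hence $\limsup h^{-4}\E\|\uh_N-u\|^2\le\|b_f\|^2$, and Theorem
\ref{Low} supplies the reverse inequality. \eop

With Bonferroni intervals, the same calculation gives a constant larger by the
factor $4^{4/(2\ell+5)}$, which is about three for $\ell=0$. The improvement is
consistent with sup norm lower bounds such as those of \cite{Duembgen}, since
the last term of (\ref{ept}) is of order $h^2$ at a few locations.

\section{Two-stage Estimators for Level Crossings}\label{Levels}

We return to the false zeros of $f^{(\ell)}-c$. When only constants are used for
comparison, the displacement $h^2b_f$ is needed only near the extrema of $u$.
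As in \cite{Riedel}, we let a strongly smoothed first stage choose a convex
constraint set. The second stage uses the fact that projection onto a convex set
does not increase distances (compare \cite{Utreras}).

\begin{thm}[All levels at once]\label{Lev}
Let Assumption A hold, let $K>0$, and let $\tilde f$ be any estimator with values
in $L_2(\T)$. For large $N$, there is an estimator $\hat f$ with the following
properties.

{\rm(a)} For every $f\in C^\ell(\T)$, with probability at least $1-N^{-K}$,
$$S(\hat f^{(\ell)}-c)\le S(f^{(\ell)}-c)\quad\mbox{for all }c\in\R .$$

{\rm(b)} If Assumption B holds and $u''\ne0$ wherever $u'=0$, then
$$\big(\E\|\hat f-f\|^2\big)^{1/2}\le\big(\E\|\tilde f-f\|^2\big)^{1/2}
+C_f\sqrt{\log N/N}.$$
\end{thm}

The constant $C_f$ does not depend on $N$ or $\tilde f$. If the MISE of
$\tilde f$ is of larger order than $\log N/N$, the ratio of the two MISEs is
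therefore at most $1+o(1)$. By contrast, Theorem \ref{Low}(b) shows that lines
force a MISE of order at least $(\log N/N)^{4/(2\ell+5)}$.

\medskip
\pf In the first stage, compute $g$ with $\ve=1/2$ and the intervals
$\hat m_p\pm C_2t\sigma_p$. By taking $C_2$ large, we make the probability that
they fail to cover smaller than $N^{-K}$, and than any other prescribed negative
power of $N$.

Choose one knot at each turn of $g$. These knots cut $\T$ into half-open arcs.
Let ${\cal C}$ be the set of periodic $F$ such that, on each arc, $F^{(\ell)}$
is monotone in the same direction as $g$ and takes values between those of $g$
at the two ends. This set is convex, and it is closed in $L_2$ by Helly's
selection theorem. If $g$ is constant or ${\cal C}$ is empty, let ${\cal C}$ be
the constant functions instead. Let $\hat f$ be the projection of $\tilde f$
onto ${\cal C}$.

(a) Let $F\in{\cal C}$, and let $F^{(\ell)}-c$ alternate in sign along a cyclic
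sequence. Move each positive point to the end of its arc where $g$ is larger,
and each negative point to the end where $g$ is smaller. The order is preserved,
and $g-c$ has the same signs at the new points. Hence
$S(F^{(\ell)}-c)\le S(g-c)$, and Lemma \ref{Fid} applies.

(b) Since projection does not increase distances,
$$\|\hat f-f\|\le\|\tilde f-f\|+{\rm dist}(f,{\cal C}).$$
The distance is always at most $\|f\|+\|g\|_\infty$. As in the proof of Theorem
\ref{Up}, we may therefore neglect the event that $\Omega_0$ or coverage fails.
It remains to show that otherwise ${\rm dist}(f,{\cal C})\le Ch^{\ell+5/2}$,
which is of order $\sqrt{\log N/N}$.

By (\ref{sup}), $\|g-u\|_\infty\le Ch^2$. The extrema of $u$ are nondegenerate,
so $g$ has a turn of the same kind within $Ch$ of each of them, with a value
within $Ch^2$. By Lemma \ref{Fid}, $g$ has no other turns.

Consider a local minimum of $u$, placed at the origin. Near the origin, define
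$\beta=(u(0)+C_3h^2-u)_+$, and set $\beta=0$ elsewhere. Then
$0\le\beta\le C_3h^2$, and $\beta$ is supported in $|x|\le C_4h$. For large
$C_3$, the flat part of $u+\beta$ contains the turn of $g$, and its height is at
least the value of $g$ there.

Let $Q$ be the $\ell$-fold integral of $\beta$ from the left. Put
$\phi(x)=Q(x)\chi(x/(Rh))$, where $R\ge C_4$ and $\chi$ is smooth, equal to one
on $[-1,1]$ and zero outside $[-2,2]$. Then $\phi^{(\ell)}=\beta$ except on
$[Rh,2Rh]$. On that interval, $Q$ is a polynomial of degree less than $\ell$,
and $|Q^{(j)}|\le Ch^3(Rh)^{\ell-1-j}$. Hence $|\phi^{(\ell+1)}|\le Ch/R^2$
there, with $C$ independent of $R$, while $u'$ is at least a positive multiple
of $Rh$. For a large fixed $R$, $u+\phi^{(\ell)}$ is thus monotone on each side
of its flat part. Also $\|\phi\|\le Ch^{\ell+5/2}$. Treating each extremum in
this way and adding the corrections to $f$ gives an element of ${\cal C}$. \eop

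\section{Potential Extensions}\label{Ext}

We have not proved any of the following.

\begin{itemize}
\item Periodicity removes boundary effects. On an interval, steep lines through
the ends of the graph require a modified count. We expect the same constant
once the count ignores the two outermost excursions.

\item Theorem \ref{Up} estimates $f^{(\ell)}$. For $\ell\ge1$, the exact
constant for estimating $f$ itself under the same constraint is open. Theorem
\ref{Low}(b) gives only a lower bound on the order.

\item The argument for Lemma \ref{Dual}(b) fails for $\ell\ge3$. We do not know
the optimal kernel in that case.

\item The proof of Theorem \ref{Half} uses the symmetry and log-concavity of the
normal law. Unknown variance, non-Gaussian errors and irregular designs need
further work.
\end{itemize}

\section{Summary}

We have determined how far geometric fidelity can be extended from the zeros of
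$f^{(\ell)}$ to the zeros of $f^{(\ell)}-q$. For constant $q$, Theorem \ref{Lev}
removes all excess crossings, with no asymptotic loss of MISE at functions with
nondegenerate extrema. For quadratic $q$, Theorem \ref{Par} shows that no
estimator succeeds. For affine $q$, Theorems \ref{Low} and \ref{Up} give the
exact optimal MISE at every smooth function, and the first-order form of every
efficient estimator. In that case, a second stage cannot undo the bias of the
first. A pilot estimate is still useful, because it halves the confidence margin
that the estimate has to keep.

\appendix

\section{The Kernel Constant}\label{AppA}

\noindent{\em Proof of Lemma \ref{Dual}.} (a) If $\|\psi\|\le1$, integration by
parts gives, for every kernel,
\begin{equation}\label{weak}
\omega(\kappa,a)\ge\int\big(ax^2/2+\psi^{(\ell)}\big)\kappa\,dx .
\end{equation}
A small multiple of a test function with $\psi^{(\ell)}(0)>0$ shows that
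$c_\ell>0$.

Let $\Psi=\{\psi\in C_c^\infty:\|\psi\|<1\}$, and suppose that no $\psi\in\Psi$
has the stated property. For $T>0$, the function $\min(ax^2/2,T)+\psi^{(\ell)}$
is continuous on the compact space $\R\cup\{\infty\}$, and its minimum is at most
$\eta$. By the minimax theorem \cite{Sion}, some probability measure $\nu_T$ on
this space satisfies
$$\int\big[\min(ax^2/2,T)+\psi^{(\ell)}\big]d\nu_T\le\eta
\quad\mbox{for all }\psi\in\Psi .$$
The integrand increases with $T$, so a weak limit point $\nu$ satisfies the
inequality for every $T$. Hence $\nu$ is carried by $\R$, and
$\frac a2\int x^2d\nu+\|\nu^{(\ell)}\|\le\eta$, with the derivative taken in the
sense of distributions.

The Fourier transform of $\nu$ is bounded, so $\nu$ has a density in the Sobolev
space $W_{\ell,2}(\R)$. Symmetrizing this density does not increase $\omega$.
Mollifying it, cutting it off smoothly and renormalizing change $\omega$ by an
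arbitrarily small amount. Thus $c_\ell a^\gamma\le\eta$, a contradiction.

(b) Let $\kappa_*$ be the probability density proportional to
$(1-x^2/r^2)_+^{\ell+1}$, where
$$r^{2\ell+5}=\tfrac14(2\ell+1)^2(2\ell+5)^2V_\ell,\qquad
V_0=\tfrac35,\quad V_1=\tfrac{15}7,\quad V_2=35 .$$
Its second moment is $r^2/(2\ell+5)$, and
$\|\kappa_*^{(\ell)}\|^2=V_\ell\,r^{-2\ell-1}$. Put
$\psi_*=(-1)^\ell\kappa_*^{(\ell)}/\|\kappa_*^{(\ell)}\|$. Direct calculation
gives
$$x^2/2+\psi_*^{(\ell)}(x)=r^2/(4\ell+2)=\omega(\kappa_*,1)
\quad\mbox{for }|x|<r .$$
For $|x|>r$, the left side is at least $r^2/2$. The distribution
$\psi_*^{(\ell)}$ has no singular part when $\ell\le1$, and has positive point
masses at $\pm r$ when $\ell=2$. So (\ref{weak}) gives
$c_\ell\ge\omega(\kappa_*,1)$, and mollifying $\kappa_*$ gives equality. \eop

\section{Proof of Theorem \ref{Low}}\label{AppB}

In both parts, we may pass to a subsequence along which the risk in question is
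$O(h^4)$. Then $\int(\uh_N-u)\chi\to0$ in $\Pb_f$-probability for every
$\chi\in C_c^\infty(\R)$.

\medskip\noindent
{\em Step 1: Generic tangents.} Call $x$ {\em regular} if $u''(x)\ne0$,
$u'(x)\ne0$, and the tangent line at $x$ is not tangent to the graph at any
other point of $\R$. We show that almost every point of $\{u''\ne0\}$ is
regular.

This open set is a countable union of intervals, on each of which $u'$ is a
diffeomorphism and so has at most one zero. If the second point of tangency has
$u''=0$, the slope is a critical value of the $C^1$ function $u'$. These values
form a null set by Sard's theorem. Otherwise, the two points lie in different
intervals. On each interval, the intercept of the tangent is a function of its
slope, with derivative equal to minus the point of tangency. The difference of
two such functions is strictly monotone, so each pair of intervals has at most
one common tangent.

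\medskip\noindent
{\em Step 2: Fidelity gives a one-sided bound.} Fix $\ve>0$ and a regular point
$x_0$ with $u''(x_0)>0$. Choose $0<a<u''(x_0)$ and $0<\eta<c_\ell a^\gamma$ with
$\eta>b_f(x_0)-\ve$. Let $q_0$ be the tangent at $x_0$. Apart from $x_0$, the
zeros of $u-q_0$ are simple, and there is a finite number $k$ of them. Choose a
compact interval $I_0$, with $x_0$ in its interior, on which $u''\ge a$.

Suppose that the line $q$ is close to $q_0$, and that the periodic function $v$
is close to $u$ in $C^1$. Then $v-q$ has exactly $k$ zeros outside $I_0$, all
simple, and is positive at the ends of $I_0$. Therefore
\begin{equation}\label{one}
v\ge q\mbox{ on }I_0\quad\Longrightarrow\quad S(v-q)=k .
\end{equation}
The set $\{u\ne q_0\}\setminus I_0$ has $k+2$ components. Choose a nonzero test
function $\chi_i\ge0$ supported in each. Let $E$ be the event that
$$\Big|\int(\uh_N-u)\chi_i\Big|\le\frac12\Big|\int(u-q_0)\chi_i\Big|
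\quad\mbox{for all }i.$$
Then $\Pb_f(E)\to1$. On $E$, for $q$ close to $q_0$, the function $\uh_N-q$
takes the sign of $u-q_0$ somewhere in each component. Hence
\begin{equation}\label{two}
\uh_N(x)<q(x)\mbox{ for some }x\in I_0\quad\Longrightarrow\quad
S(\uh_N-q)\ge k+2 .
\end{equation}
Let $I$ be an open interval about $x_0$, with closure inside the interior of
$I_0$. Take it so small that $b_f<\eta+\ve$ on $I$, and that the tangents at
points of $I$, as well as their small translates, are close to $q_0$ in the
sense just used.

\medskip\noindent
{\em Step 3: Sparse perturbations.} Take $\psi$ from Lemma \ref{Dual}(a), and
put $r=\|\psi\|^2/4<1/4$. Choose $L$ so that $\psi$ is supported in
$(-L/2,L/2)$ and $aL^2/8\ge\eta+\|\psi^{(\ell)}\|_\infty$. For a shift
$s\in[0,Lh)$, let $x_1,\dots,x_M$ be the points of $s+Lh\mathbb{Z}$ in $I$. All
the estimates in this step are uniform in $s$. Let $\phi_j$ be the periodic
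extension of $h^{\ell+2}\psi((x-x_j)/h)$. For $G\subset\{1,\dots,M\}$, put
$$f_G=f+\sum_{j\in G}\phi_j,\qquad u_G=f_G^{(\ell)} .$$
The $\phi_j$ have disjoint supports, and $\|u_G-u\|_{C^1}=O(h)$.

Let $q_j$ be the tangent to $u$ at $x_j$, raised by $\eta h^2$. On $I_0$,
$u-q_j\ge a(x-x_j)^2/2-\eta h^2$. If $j\in G$, it follows that $u_G\ge q_j$ on
$I_0$. Indeed, this holds for $|x-x_j|\le Lh/2$ by the choice of $\psi$, and
elsewhere by the choice of $L$. Define
$${\cal B}=\{j:\ \uh_N(x_j)<u(x_j)+\eta h^2\}.$$
By (\ref{one}) and (\ref{two}), the relation $\uh_N\prec u_G$ fails whenever $E$
holds and $G$ meets ${\cal B}$.

Now include each $j$ in $G$ independently with probability $\pi=M^{-3/4}$, and
draw the data from $f_G$. Let $\bar\Pb$ be the joint law. The exponents $3/4$
and $1/4$ give the point of the Ingster--Donoho--Jin detection boundary
\cite{Ingster,DJ} at which its two branches meet. By (\ref{hdef}),
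$$\mu_j^2\equiv\sigma^{-2}\sum_i\phi_j(i/N)^2=[2r+o(1)]\log M .$$
The likelihood ratio of $f+\phi_j$ to $f$ is
$W_j=\exp(\mu_j\zeta_j-\mu_j^2/2)$, where the $\zeta_j$ are independent $N(0,1)$
variables under $\Pb_f$. The likelihood ratio of the mixture is
$\prod_j(1-\pi+\pi W_j)$. Its second moment under $\Pb_f$ is
$$\prod_j\big[1+\pi^2(e^{\mu_j^2}-1)\big]\le\exp\big(M^{-1/2+2r+o(1)}\big)\to1 .$$
So the laws of the data under $\bar\Pb$ and $\Pb_f$ merge in total variation.

Fix $\theta>0$. Let $H$ be the event that $E$ holds and that at least
$\theta M$ indices $j\in{\cal B}$ have $\zeta_j\ge-(\log M)^{1/4}$. For these
indices, $W_j\ge M^{-r-o(1)}$. Given the data, the events $\{j\in G\}$ are
independent under $\bar\Pb$, and $\bar\Pb(j\notin G\mid y)\le1/(1+\pi W_j)$.
On $H$, therefore,
$$\bar\Pb(G\cap{\cal B}=\emptyset\mid y)\le
\big(1+M^{-3/4-r-o(1)}\big)^{-\theta M}\to0 ,$$
again because $r<1/4$. The estimator is variation diminishing at every $f_G$, so
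$\alpha_N\ge[1-o(1)]\,\bar\Pb(H)$. Hence $\Pb_f(H)\to0$.

Under $\Pb_f$, the expected fraction of indices with
$\zeta_j<-(\log M)^{1/4}$ tends to zero. As $\theta$ is arbitrary,
$\E_f|{\cal B}|/M\to0$. Integrating over the shift $s$ gives
\begin{equation}\label{meas}
\E_f\,\big|\{x\in I:\ \uh_N(x)-u(x)<\eta h^2\}\big|\to0 ,
\end{equation}
where $|\cdot|$ now denotes Lebesgue measure.

\medskip\noindent
{\em Step 4: Conclusion.} Regular points with $u''<0$ are treated by changing
signs. By Step 1, finitely many of the intervals $I$ cover $\{b_f\ne0\}$ up to
a set of arbitrarily small measure. Put $d_N=h^{-2}(\uh_N-u)$, and let $d_N^*(x)$
be the point nearest to $d_N(x)$ in the closed interval with ends $0$ and
$b_f(x)$. Since $\ve$ is arbitrary, (\ref{meas}) and bounded convergence give
$\E_f\|d_N^*-b_f\|^2\to0$. Pointwise, $d_N^*(d_N-d_N^*)\ge0$. Thus
$$\E_f\|d_N\|^2\ge\E_f\|d_N^*\|^2+\E_f\|d_N-d_N^*\|^2 ,$$
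which proves both assertions of (a).

For (b), a nonconstant periodic $f$ has $u''>0$ somewhere, so Step 2 provides an
interval $I$. Apply (\ref{one}) and (\ref{two}) with $v=u$ and the tangents at
points of $I$. They show that $\uh_N\ge u$ on $I$ whenever $E$ holds and
$\uh_N\prec u$. Let $\chi\ge0$ be a test function supported in $I$, with
integral one. By (\ref{meas}), with probability tending to one,
$$\eta h^2/2\le\int(\uh_N-u)\chi\,dx\le\|\hat f_N-f\|\,\|\chi^{(\ell)}\| .$$
This proves (b). \eop

\end{document}
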